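\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\ty}{\tilde y}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{\textsc{Sieve}}

\title{Provably Clean Coresets against a Majority of Noisy Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training on a selected subset of the data is reported to work even when 80\% of the labels are wrong. Yet efficient methods that allow arbitrary inputs and input-dependent noise have guarantees only below 50\%, even for linear regression. We remove this barrier. Suppose that the true labels lie in a known $r$-dimensional subspace, such as the information space of a network Jacobian, and that each label is corrupted with probability at most $\rho<1$. For every constant $\rho$, we give a polynomial-time algorithm that narrows almost every label to $\lfloor 1/(1-\rho)\rfloor$ candidates, the fewest possible, even if an adversary chooses the wrong values. If the true label is the most likely one at every input, the algorithm returns a subset that has no wrong label and contains almost all the clean examples. Nothing is assumed about the inputs, the cost is polylogarithmic in the label resolution, and the guarantees extend to labels that are only close to the subspace. The cost grows as $r^{O(1/(1-\rho))}$, and we prove that statistical query algorithms need an exponent of this order.
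\end{abstract}

\section{Introduction}

Large datasets contain wrong labels, and neural networks are flexible enough to fit them \cite{zhang}. A natural defense is to find the correctly labeled examples and train only on those. This raises a basic question: how much label noise can an efficient selection rule remove, without access to clean data?

Selection works well in practice \cite{coteaching,mentornet}. Mirzasoleiman, Cao and Leskovec \cite{crust} connected its success to the Jacobian of the network. True labels tend to lie near the span of the few prominent singular vectors of the Jacobian, called the information space, and label noise does not \cite{oymak}. Their method, \textsc{Crust}, trains on medoids in the gradient space, and its largest gain on CIFAR occurs at 80\% noise. Their theorem, however, assumes that the selected subset is already almost clean. The claim that a low-dimensional information space lets one \emph{find} such a subset is supported by intuition and experiments.

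Existing theory does not reach this regime. Li et al.\ \cite{li} analyze early stopping for clustered inputs and a small fraction of noise. For arbitrary inputs, recovering a vector in a subspace from corrupted entries is the problem of robust linear regression. When the corrupted positions are random and the wrong values are adversarial, Diakonikolas et al.\ \cite{dpt} and Chen et al.\ \cite{ckmy} solve it efficiently for noise rates below $1/2$. Above $1/2$, the efficient algorithms we know of need either anti-concentrated inputs \cite{kkk,ry} or noise that is independent of the inputs \cite{dns,dkpt}.

Here we show that low dimension alone suffices at every constant noise rate $\rho<1$. Our algorithm, \alg, takes the noisy labels and an arbitrary subspace of dimension $r$. We prove three results.
\begin{itemize}
\item \emph{Short lists} (Theorem~\ref{thm:list}). If $\rho<k/(k+1)$, then \alg\ finds $k$ candidates for almost every label, using a number of examples and an amount of time polynomial in $r^k$. An adversary may choose the wrong labels after seeing all the data. The known threshold $1/2$ is the case $k=1$, and 80\% noise is covered by $k=5$.
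\item \emph{Clean subsets} (Theorem~\ref{thm:clean} and Corollary~\ref{cor:core}). If the true label is more likely than each single wrong label, then \alg\ picks the right candidate. When the true labels lie in the subspace, it abstains on a small fraction of the data and makes no error on the rest.
\item \emph{A matching lower bound} (Theorem~\ref{thm:sq}). Statistical query algorithms need complexity $r^{\Omega(1/(1-\rho))}$ to learn the true labels.
\end{itemize}
The exponent depends on the noise rate and not on the number of possible labels. The results therefore cover real labels with $b$ bits. To our knowledge, this is the first polynomial-time algorithm for exact linear regression with arbitrary covariates when most responses suffer covariate-dependent corruption.

The key idea is to learn, for every example, a polynomial that vanishes at its true label. We lift each label $y$ to $(1,y,\dots,y^k)$ and try to make the lifted labels look isotropic by applying a linear map at each example. A value that occurs with probability above $1/(k+1)$ obstructs this. A spectral test keeps detecting the obstruction until the maps nearly annihilate the lifted true labels, and at that point their rows are the polynomials we want.

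\section{Additional Related Work}

List-decodable regression \cite{kkk,ry} allows a majority of arbitrary outliers, including corrupted inputs, and asks for a short list of parameter vectors. Such a list need not exist without anti-concentration \cite{kkk}, and the algorithms require a sum-of-squares certificate of this property. Our model is incomparable: the clean positions are random, but the inputs are unrestricted. We avoid the obstruction by giving a list for each example. Statistical query lower bounds are known for list-decodable regression \cite{dkpps} and for multiclass linear classifiers with singular noise matrices \cite{dmrt}. Our lower bound also uses a singular noise matrix, within the moment-matching framework of \cite{dks,fgrvx}.

Several of our tools are classical. Radial isotropy, and the potential function that we use, go back to Tyler \cite{tyler} and Forster \cite{forster}. Hardt and Moitra \cite{hm} used the fact that a heavy subspace obstructs radial isotropy, and \cite{dpt} applied the transform to the covariates of a regression problem. Our trimming step is the outlier removal of \cite{bfkv,dv}. Updating a model until a family of tests passes is the method of \cite{ttv,hkrr}, and we control the reuse of labels by description length, as in \cite{dwork}. Finding candidates as roots of a polynomial is familiar from list decoding \cite{alrs,sudan}.

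Our contribution is to apply radial isotropy to the \emph{lifted label}, with a different transform at every input, and to show that these transforms can be learned from one label per input.

\section{Problem Setting: Learning when Most Labels Are Wrong}

We are given examples $(x_i,y_i)$ indexed by $V=\{1,\dots,n\}$, with observed labels $y_i\in[-1,1]$. The inputs are arbitrary and fixed. We are also given a subspace $\Ic\subseteq\R^n$ of dimension $r\ge1$ that does not depend on the noise. For a network $f(W,x)$ with scalar output, $\Ic$ is the span of the initial outputs $f(W^0,X)$ and the prominent left singular vectors of the Jacobian $\Jc(W^0,X)$. For linear regression, it is the column space of the design matrix. We use nothing about $\Ic$ except its dimension.

We consider two noise models with noise rate $\rho<1$. In both, $t\in\Ic\cap[-1,1]^n$ is fixed and unknown, and $\sigma$ is a known upper bound on the model error.

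\paragraph{Adversarial values.} Each example is independently declared clean with probability at least $1-\rho$. An adversary sees the outcome and chooses all labels, subject only to
\begin{equation}\label{eq:close}
\sum_{i\text{ clean}}(y_i-t_i)^2\le n\sigma^2 .
\end{equation}
For $\rho\ge1/2$ the adversary can imitate several vectors of $\Ic$, so the goal is a short list for each $t_i$.

\paragraph{Plurality noise.} Labels belong to a set $\Yc\subset[-1,1]$ whose elements are at least $\delta\in(0,2]$ apart. The true labels $\ty\in\Yc^n$ satisfy $\|\ty-t\|^2\le n\sigma^2$. The observed labels are independent, and for some $\gamma\in(0,1]$,
\begin{equation}\label{eq:plural}
\Pr[y_i=\ty_i]\ge1-\rho,\qquad \Pr[y_i=\ty_i]\ge\Pr[y_i=\nu]+\gamma\quad\text{for all }\nu\ne\ty_i .
\end{equation}
The noise distribution is unknown and may differ at every example. The goal is to recover $\ty$. This is a special case of the first model, in which $i$ is clean when $y_i=\ty_i$. Scalar labels with margin $\delta$, and true labels in the information space, are the assumptions used in the analysis of \cite{crust}.

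Throughout, we fix an integer $k\ge1$ and assume
\[
g:=\frac{k}{k+1}-\rho>0,\qquad 0<\sigma\le\frac1{2k}.
\]
The smallest choice is $k=\lfloor1/(1-\rho)\rfloor$, and $k=\lceil2/(1-\rho)\rceil$ gives $g\ge(1-\rho)/2$. We write $\epsilon\in(0,1)$ for the abstention rate and $p\in(0,1)$ for the failure probability. Unmarked norms are Euclidean or spectral. Running time counts real arithmetic operations, with eigendecomposition, univariate root finding and rounding to $\Yc$ as polynomial-time primitives.

\section{Our Approach: \alg}

We first reduce every label to $k$ candidates. We then choose among the candidates and keep the examples whose observed label agrees with our choice. Algorithm~\ref{alg:main} gives the pseudocode, and the proofs are in the Appendix.

\subsection{Narrowing Every Label to a Few Candidates}

Let $v(y)=(1,y,\dots,y^k)^T$. Let $\Ic_j$ be the span of the entrywise products of $j$ vectors of $\Ic$, with $\Ic_0$ the constant vectors, and put
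\[
D=\sum_{j=0}^k\dim\Ic_j\le\binom{r+k}{k}.
\]
Let the columns of $O_j$ be an orthonormal basis of $\Ic_j$. For $\theta=(\theta_0,\dots,\theta_k)\in\R^D$, define $\Phi_i\theta=((O_j\theta_j)_i)_{j=0}^k\in\R^{k+1}$. The $j$-th entrywise power of $t$ lies in $\Ic_j$, so there is a vector $\theta^*$ with
\begin{equation}\label{eq:lift}
\Phi_i\theta^*=v(t_i)\ \text{ for all }i,\qquad 0<\|\theta^*\|^2\le(k+1)n,\qquad\text{and moreover}\quad\sum_{i\in V}\Phi_i^T\Phi_i=I .
\end{equation}

\alg\ keeps an invertible $(k+1)\times(k+1)$ matrix $A_i$ for each example. It replaces $y_i$ by $k+1$ nearby values and measures how far their normalized lifts are from isotropy:
\begin{equation}\label{eq:G}
y_{ij}=y_i+\frac{j\sigma}{k},\qquad u_{ij}=\frac{A_iv(y_{ij})}{\|A_iv(y_{ij})\|},\qquad G_i=\frac1{k+1}\Big(\sum_{j=0}^ku_{ij}u_{ij}^T-I\Big).
\end{equation}
To see why this helps, let $b$ be a multiple of $A_iv(t_i)$. Whatever the label is, $b^TG_ib\ge-\|b\|^2/(k+1)$. A clean label adds about $\|b\|^2$ to this bound, unless $A_i$ nearly annihilates $v(t_i)$. The average is then at least about $g\|b\|^2$, and no choice of wrong labels can cancel it. By \eqref{eq:lift}, the directions $b$ of all the examples come from the single vector $\theta^*$, so one eigenvalue computation detects them.

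A few examples must not dominate this computation, so we remove those with high leverage. Set
\[
\lambda=\frac{\sigma^2}{k+1},\qquad\Lambda=D\log(1+1/\lambda),\qquad\tau=\frac{\Lambda}{\epsilon n}.
\]
Given matrices $(B_i)_{i\in U}$ with $D$ columns, the procedure \textsc{Trim} maintains $\Sigma=\lambda I+\sum_{i\in U}B_i^TB_i$. While some $i\in U$ has $\tr(B_i\Sigma^{-1}B_i^T)>\tau$, it deletes the first such $i$ from $U$. It returns the final $U$ and $\Sigma$.

\begin{algorithm}[t]
\caption{\alg\ (all ties are broken by fixed rules)}\label{alg:main}
\begin{algorithmic}[1]
\Require Labels $y$, subspace $\Ic$, parameters $k,g,\sigma,\epsilon$, and for the second phase $\Yc,\delta,\gamma$.
\Ensure Lists $(L_i)_{i\in U}$, labels $(\hat y_i)_{i\in U'}$, and a subset $S$.
\State $A_i\gets I$ for all $i\in V$. \Comment{First phase}
\Loop
\State $B_i\gets A_i\Phi_i/\|A_i\|_F$ for all $i\in V$, and $(U,\Sigma)\gets\textsc{Trim}((B_i)_{i\in V})$.
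\State $M\gets\Sigma^{-1/2}\big(\sum_{i\in U}B_i^TG_iB_i\big)\Sigma^{-1/2}$. \Comment{Eq.~\eqref{eq:G}}
\State \textbf{if} $\lambda_{\max}(M)\le g/4$ \textbf{then} exit the loop.
\State $\xi\gets$ a top unit eigenvector of $M$, rounded toward zero to multiples of $g/(16\sqrt D)$.
\State For $i\in U$: $z_i\gets\tau^{-1/2}B_i\Sigma^{-1/2}\xi$ and $A_i\gets(I-\frac g8z_iz_i^T)^{1/2}A_i$.
\EndLoop
\State For $i\in U$: $P_i(y)\gets\ip{a_i}{v(y)}$, where $a_i$ is a longest row of $A_i$, scaled to unit norm.
\State $L_i\gets$ the real parts of the roots of $P_i$, or $\{0\}$ if $P_i$ is constant.
\State $\bar L_i\gets$ the set obtained by rounding $L_i$ to $\Yc$. \Comment{Second phase}
\State $U'\gets$ the set returned by $\textsc{Trim}((F_i/K)_{i\in U})$. \Comment{Section~\ref{sec:clean}}
\State Find a feasible point $(\hat\pi,\hat\theta)$ of \eqref{eq:prog} whose value is within $\gamma/8$ of the maximum.
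\State $\hat y_i\gets\arg\max_a\hat\pi_i(a)$ for $i\in U'$, and $S\gets\{i\in U':\hat y_i=y_i\}$.
\end{algorithmic}
\end{algorithm}

Our guarantees require
\begin{equation}\label{eq:n}
n\ge c_0\,\frac{kD^3}{\epsilon^2g^2m^2}\,\log^4\frac{D}{g\sigma p},
\end{equation}
where $c_0$ is a universal constant and $m$ is specified in each theorem.

\begin{theorem}\label{thm:list}
In the model with adversarial values, assume \eqref{eq:n} with $m=g$. The first phase of \alg\ runs in time polynomial in $n$. It returns a set $U$ with $|U|\ge(1-\epsilon)n$ and lists $L_i$ of size at most $k$. Let $d_i=\min\{1,\operatorname{dist}(t_i,L_i)\}$. With probability at least $1-p$,
\[
\frac1n\sum_{i\in U}P_i(t_i)^2\le\frac{46k^4\sigma^2}{g}\qquad\text{and}\qquad\Big(\frac1n\sum_{i\in U}d_i^{2k}\Big)^{1/(2k)}\le21\Big(\frac{\sigma}{\sqrt g}\Big)^{1/k}.
\]
\end{theorem}

The cost depends on $\sigma$ only through $\log(1/\sigma)$. If the clean labels are exact, we may therefore take $\sigma$ exponentially small, and then \emph{every} list contains a value exponentially close to $t_i$.

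The list size $k=\lfloor1/(1-\rho)\rfloor$ is optimal. Let $\Ic$ be the constant vectors, and draw every label uniformly from $k$ separated constants. Each of them is a valid choice of $t$ for the same distribution of labels, and shorter lists miss one of them on at least $|U|/k$ examples.

\subsection{Extracting the Clean Subset}\label{sec:clean}

Once each label has at most $k$ candidates, the indicator of the right candidate is a polynomial of degree below $k$ in the true label. It is therefore approximately linear in $\theta^*$, and a convex program can find it.

For $a\in\bar L_i$, let $\ell_{ia}(y)=\prod_{b\in\bar L_i\setminus\{a\}}\frac{y-b}{a-b}$. Let $\Gamma_i$ be the matrix of coefficients such that $\Gamma_iv(y)=(\ell_{ia}(y))_{a\in\bar L_i}$, and put
\[
F_i=\Gamma_i\Phi_i,\qquad K=k^2(2/\delta)^k,\qquad\chi=(84/\delta)^k\sigma/\sqrt g .
\]
We optimize over $\theta\in\R^D$ and probability vectors $\pi_i$ on $\bar L_i$, with $\pi_i(y)=0$ for $y\notin\bar L_i$:
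\begin{equation}\label{eq:prog}
\max\ \sum_{i\in U'}\pi_i(y_i)\qquad\text{s.t.}\qquad\sum_{i\in U'}\|\pi_i-F_i\theta\|^2+K^2\lambda\|\theta\|^2\le16nK^2\chi^2 .
\end{equation}

\begin{theorem}\label{thm:clean}
Under plurality noise, assume \eqref{eq:n} with $m=\min\{g,\gamma\}$. With probability at least $1-p$, \alg\ returns in time polynomial in $n$ and $\log(4/\delta)$ a set $U'$ with $|U'|\ge(1-2\epsilon)n$ and labels $\hat y_i$ such that
\begin{equation}\label{eq:errors}
\big|\{i\in U':\hat y_i\ne\ty_i\}\big|\le\Big(\frac{300}{\delta}\Big)^{2k}\frac{\sigma}{\gamma\sqrt g}\;n .
\end{equation}
In particular, the number of wrong labels in $S$ obeys the same bound.
\end{theorem}

The error rate in \eqref{eq:errors} is linear in $\sigma$ and does not depend on $r$ or $n$. Applying the second phase directly to the full label set would cost $r^{O(|\Yc|)}$. The first phase is what replaces $|\Yc|$ by $k$.

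\subsection{Training on a Small Coreset}

When the true labels lie in $\Ic$, the selected subset is entirely clean, and $r$ of its elements suffice for training.

\begin{corollary}\label{cor:core}
Under plurality noise, suppose $\ty\in\Ic$. Run \alg\ with $\sigma=\gamma\sqrt g\,(\delta/300)^{2k}/(2n)$, and assume \eqref{eq:n} with $m=\min\{g,\gamma\}$. With probability at least $1-2p$:
\begin{enumerate}
\item $\hat y_i=\ty_i$ for every $i\in U'$. Hence $S$ contains no wrong label and omits at most $2\epsilon n$ clean examples.
\item One can compute $S_0\subseteq S$ with $|S_0|\le r$ such that every vector of $\Ic$ that agrees with $y$ on $S_0$ agrees with $\ty$ on all but $4\epsilon n/(1-\rho)$ examples.
\end{enumerate}
\end{corollary}

Part 1 supplies the hypothesis that \cite{crust} places on its coresets. If the range of the Jacobian stays inside $\Ic$ along the training path, then $f(W,X)\in\Ic$ along that path. By part 2, any such network that fits $S_0$ then predicts the true label on almost the whole dataset, including the examples that were mislabeled.

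For linear regression, let $\ty_i=\ip{w}{x_i}$ have $b$ bits, so that $\delta=2^{-b}$. If no hyperplane through the origin contains $(1-2\epsilon)n$ of the inputs, part 1 determines $w$ exactly. For constant $\rho$, the required number of examples is polynomial in $r$, $b$, $1/\gamma$, $1/\epsilon$ and $\log(1/p)$.

\section{Limits of Efficient Recovery}

We now show that the exponent must grow with the noise rate, at least for statistical query algorithms \cite{kearns}. Such an algorithm accesses a distribution by submitting functions $q(x,y)\in[-1,1]$, and it receives their expectations up to an additive tolerance.

\begin{theorem}\label{thm:sq}
Fix $\rho\in[3/4,1)$ and let $C=\lfloor1/(1-\rho)\rfloor$. There are a set $\Yc$ of $C$ labels and a constant $\gamma>0$ such that, for all large $r$, some family of distributions on $\R^r\times\Yc$ has the following properties.
\begin{enumerate}
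\item In each distribution, the true label $\ty(x)$ is within $e^{-r^{1/4}}$ of a linear function with values in $[-1,1]$ on the support, and \eqref{eq:plural} holds conditionally on every $x$.
\item No algorithm that makes at most $e^{r^{1/4}}$ queries of tolerance $r^{-(C-3)/8}$ outputs, for every distribution in the family and with probability $2/3$, a classifier $h$ with $\Pr[h(x)\ne\ty(x)]\le\gamma/2$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:clean} applies to $r^{O(C)}$ samples from these distributions, with $\Ic$ the column space of the design matrix. The two exponents thus agree up to a constant factor.

\section{Conclusion}

We showed that a low-dimensional information space is enough to find clean examples in polynomial time at any constant noise rate, provided that the true label remains the most likely one. Without that condition, one can still find the shortest possible lists of candidates. The rate $1/2$ is the first of a sequence of thresholds $k/(k+1)$, each of which our method crosses by using one more power of the label.

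The results are theoretical, and the polynomials are large. They assume that the true labels are near a subspace that is known in advance, and the lower bound covers only statistical query algorithms. We leave open whether the error $\sigma^{1/k}$ in Theorem~\ref{thm:list} can be made linear in $\sigma$ at the same cost.

\section*{Broader Impact}

Reliable selection could make cheaply labeled data usable when errors are frequent and systematic. The examples on which \alg\ abstains are those with high leverage, and these may belong to rare groups. They should be reviewed and not presumed mislabeled.

\newpage
\appendix
\section*{Appendix}

The analysis has a deterministic part and a probabilistic part. A potential function bounds the number of updates for every choice of labels. The algorithm can therefore reach only a limited number of states, and concentration holds for all of them at once. This is what allows us to reuse the labels and to let an adversary choose the wrong ones.

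\section{Proofs for Theorems}

We begin with three deterministic lemmas.

\begin{lemma}\label{lem:trim}
If $\sum_iB_i^TB_i\preceq I$, then \textsc{Trim} deletes at most $\epsilon n$ indices. Every remaining $i$ satisfies $\|B_i\theta\|^2\le\tau\,\theta^T\Sigma\theta$ for all $\theta$.
\end{lemma}
\begin{proof}
Deleting $i$ multiplies $\det\Sigma$ by $\det(I-B_i\Sigma^{-1}B_i^T)\le\exp(-\tr(B_i\Sigma^{-1}B_i^T))<e^{-\tau}$. Since $\lambda I\preceq\Sigma\preceq(1+\lambda)I$ throughout, there are at most $\Lambda/\tau=\epsilon n$ deletions. For a remaining $i$, we have $\|B_i\theta\|^2\le\|B_i\Sigma^{-1/2}\|_F^2\,\|\Sigma^{1/2}\theta\|^2\le\tau\,\theta^T\Sigma\theta$.
\end{proof}

In the first phase $\|B_i\theta\|\le\|\Phi_i\theta\|$, so the hypothesis of Lemma~\ref{lem:trim} holds by \eqref{eq:lift}.

\begin{lemma}\label{lem:rounds}
For every $y\in[-1,1]^n$, the first phase makes at most $T=128\,\Lambda k\log(6k/\sigma)/(\epsilon g^2)$ updates.
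\end{lemma}
\begin{proof}
Define
\[
\Psi_i=\frac1{k+1}\Big(\sum_{j=0}^k\log\|A_iv(y_{ij})\|^2-\log\big((\det A_i)^2\big)\Big).
\]
Initially $A_i=I$ and $|y_{ij}|\le2$, so $\Psi_i\le\log\sum_{j=0}^k4^j\le k\log6$. By Hadamard's inequality and the Vandermonde formula,
\[
\prod_{j=0}^k\|A_iv(y_{ij})\|\ge|\det A_i|\prod_{j<l}|y_{il}-y_{ij}|\ge|\det A_i|\,(\sigma/k)^{k(k+1)/2}.
\]
Hence $\Psi_i\ge k\log(\sigma/k)$ at all times, and $\sum_i\Psi_i$ can decrease by at most $nk\log(6k/\sigma)$.

Consider one update, and write $\eta=g/8$. Since $\|G_i\|\le1$, we have $\|M\|\le1$. Rounding moves the eigenvector by at most $g/16$ and does not increase its norm. Thus $\|\xi\|\le1$ and $\xi^TM\xi\ge g/4-g/8=\eta$. By Lemma~\ref{lem:trim} and the definitions of $\Sigma$ and $M$,
\[
\|z_i\|\le1,\qquad\sum_{i\in U}\|z_i\|^2\le\frac1\tau,\qquad\sum_{i\in U}z_i^TG_iz_i\ge\frac\eta\tau .
\]
The update multiplies $\|A_iv(y_{ij})\|^2$ by $1-\eta\ip{z_i}{u_{ij}}^2$ and $(\det A_i)^2$ by $1-\eta\|z_i\|^2>0$. For $0\le x\le1/2$ we have $-x-x^2\le\log(1-x)\le-x$. So $\Psi_i$ changes by at most
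\[
\frac1{k+1}\Big(-\eta\sum_j\ip{z_i}{u_{ij}}^2+\eta\|z_i\|^2+\eta^2\|z_i\|^4\Big)\le-\eta\,z_i^TG_iz_i+\frac{\eta^2}2\|z_i\|^2 .
\]
Summing over $U$, each update lowers $\sum_i\Psi_i$ by at least $\eta^2/(2\tau)=g^2\epsilon n/(128\Lambda)$. The bound follows.
\end{proof}

\begin{lemma}\label{lem:root}
For every $i\in U$, we have $d_i^k\le3^k|P_i(t_i)|$.
\end{lemma}
\begin{proof}
Assume $d_i>0$, and write $P_i(y)=a\prod_j(y-\omega_j)$ with at most $k$ factors. Since $|t_i|\le1$ and $d_i\le\min\{1,|t_i-\omega_j|\}$,
\[
1+|\omega_j|\le2+|t_i-\omega_j|\le3|t_i-\omega_j|/d_i .
\]
The coefficient vector of $P_i$ has Euclidean norm one and $\ell_1$ norm at most $|a|\prod_j(1+|\omega_j|)$. Hence $1\le(3/d_i)^k|P_i(t_i)|$.
\end{proof}

\paragraph{Counting states.} The labels affect the matrices $A_i$ only through the rounded vectors $\xi$. Call a sequence of at most $T$ grid vectors in the unit ball a \emph{state}. By replaying the updates, a state determines $A_i$, $B_i$, $U$, $\Sigma$, $L_i$, $\bar L_i$, $F_i$ and $U'$ without reference to the labels. There are at most $(32\sqrt D/g+1)^D$ grid vectors in the unit ball. So there are at most $e^R$ states, where $R=TD\log(34\sqrt D/g)$. By Lemma~\ref{lem:rounds}, the first phase ends in one of them.

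Let $\ell=\log(D/(g\sigma p))$. Since $k<D$, we have $\Lambda=O(D\ell)$ and $R=O(kD^2\ell^3/(\epsilon g^2))$. For $c_0$ large enough, \eqref{eq:n} therefore gives $T\le n$ and
\begin{equation}\label{eq:tau}
\frac1\tau=\frac{\epsilon n}{\Lambda}\ge\frac{256}{m^2}\Big(R+2D+\log\frac2p\Big).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:list}}

The bound on $|U|$ is Lemma~\ref{lem:trim}. The running time is polynomial because $T,D\le n$, and a basis of $\Ic_{j+1}$ is obtained from the products of bases of $\Ic_j$ and $\Ic$.

Let $c_i\in\{0,1\}$ indicate that example $i$ is clean. For a fixed state, put
\[
b_i=B_i\theta^*=\frac{A_iv(t_i)}{\|A_i\|_F},\qquad N=\sum_{i\in U}\|b_i\|^2,\qquad Z=\theta^{*T}\Sigma\theta^*=N+\lambda\|\theta^*\|^2\le N+n\sigma^2 .
\]
These quantities are not random. Lemma~\ref{lem:trim} gives $\|b_i\|^2\le\tau Z$ on $U$, so $\sum_{i\in U}\|b_i\|^4\le\tau Z^2$. By Hoeffding's inequality,
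\begin{equation}\label{eq:dense}
\sum_{i\in U}c_i\|b_i\|^2\ge(1-\rho)N-\frac{gZ}4
\end{equation}
fails with probability at most $e^{-g^2/(8\tau)}$. By \eqref{eq:tau}, with probability at least $1-p/2$ it holds for all states. This event depends only on the $c_i$. Assume that it occurs, and consider the final state for any labels satisfying \eqref{eq:close}.

The vector $A_iv(y_{ij})/\|A_i\|_F$ lies on the line spanned by $u_{ij}$, at distance at most $\|v(t_i)-v(y_{ij})\|$ from $b_i$. Therefore
\[
\ip{b_i}{u_{ij}}^2\ge\|b_i\|^2-\|v(t_i)-v(y_{ij})\|^2 .
\]
For $|y|\le1+\sigma$ we have $\|v'(y)\|^2\le k^3(1+\sigma)^{2k}\le ek^3$. So the last term is at most $2ek^3((y_i-t_i)^2+\sigma^2)$. We use this bound for clean examples, and $\ip{b_i}{u_{ij}}^2\ge0$ for the others. With \eqref{eq:close} and \eqref{eq:dense}, this gives
\[
\sum_{i\in U}b_i^TG_ib_i\ge\sum_{i\in U}c_i\|b_i\|^2-\frac N{k+1}-11k^3n\sigma^2\ge gN-\frac{gZ}4-11k^3n\sigma^2 .
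\]
The left side equals $(\Sigma^{1/2}\theta^*)^TM(\Sigma^{1/2}\theta^*)$, which is at most $gZ/4$ because the loop has ended. Hence $gN\le\frac g2(N+n\sigma^2)+11k^3n\sigma^2$, and so $N\le23k^3n\sigma^2/g$.

A longest row of $A_i$ has squared norm at least $\|A_i\|_F^2/(k+1)$. Thus $P_i(t_i)^2\le(k+1)\|b_i\|^2$, which proves the first bound. Lemma~\ref{lem:root} and $46k^4\le49^k$ then give
\begin{equation}\label{eq:dist}
\sum_{i\in U}d_i^{2k}\le21^{2k}\,n\sigma^2/g ,
\end{equation}
which is the second bound. \qed

\subsection{Proof of Theorem~\ref{thm:clean}}

We first show that the true labels give an approximate solution of \eqref{eq:prog}. By the previous proof, \eqref{eq:dist} holds with probability at least $1-p/2$. Assume that it does.

Call $i\in U$ \emph{missed} if $\ty_i\notin\bar L_i$. If $d_i<\delta/4$ and $|t_i-\ty_i|<\delta/4$, then some element of $L_i$ rounds to $\ty_i$. By Markov's inequality, the number $n_0$ of missed examples satisfies
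\begin{equation}\label{eq:missed}
n_0\le(84/\delta)^{2k}n\sigma^2/g+16n\sigma^2/\delta^2\le2n\chi^2 .
\end{equation}

The coefficients of $\ell_{ia}$ have $\ell_1$ norm at most $(2/\delta)^k$, and $|\bar L_i|\le k$. This has two consequences. First, $\|\Gamma_i\|\le K$, so Lemma~\ref{lem:trim} applies to the matrices $F_i/K$ and $|U'|\ge(1-2\epsilon)n$. Second, the map $y\mapsto\Gamma_iv(y)$ is $K$-Lipschitz on $[-1,1]$. It sends $a\in\bar L_i$ to the basis vector $e_a$, so
\[
\|F_i\theta^*-e_a\|\le K|t_i-a|\qquad\text{for all }a\in\bar L_i .
\]
Let $\pi_i^*=e_{\ty_i}$ if $i$ is not missed, and let $\pi_i^*$ be any basis vector otherwise. Since $\sigma\le\chi$,
\[
\sum_{i\in U'}\|\pi_i^*-F_i\theta^*\|^2+K^2\lambda\|\theta^*\|^2\le K^2(n\sigma^2+4n_0)+K^2n\sigma^2\le10nK^2\chi^2 .
\]
So $(\pi^*,\theta^*)$ satisfies the quadratic constraint of \eqref{eq:prog} with slack. The feasible set is convex and bounded, and the ellipsoid method finds $(\hat\pi,\hat\theta)$ in the stated time.

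Next we bound the effect of the noise. For a fixed state, $i\in U'$ and $a\in\bar L_i$, let
\[
q_i(a)=\Pr[y_i=a],\qquad\zeta_i(a)=\mathbf 1[y_i=a]-q_i(a).
\]
A symbol without the index $i$ denotes the vector stacked over $U'$. Note that $\|\zeta\|\le\sqrt{2n}$. Let $Q$ be the norm of the projection of $\zeta$ onto the subspace $\{(F_i\theta)_{i\in U'}:\theta\in\R^D\}$.

\begin{lemma}\label{lem:noise}
With probability at least $1-p/2$, every state has $Q\le\gamma/(8\sqrt\tau)$.
\end{lemma}
\begin{proof}
Fix a state and a unit vector $h$ in its subspace. The terms $\ip{h_i}{\zeta_i}$ are independent and centered, and each lies in an interval of length $\sqrt2\|h_i\|$. Hoeffding's inequality gives $\Pr[\ip h\zeta>s]\le e^{-s^2}$. The unit sphere of the subspace has a $1/2$-net of size at most $5^D$, and $Q$ is at most twice the maximum of $\ip h\zeta$ over the net. Take $s=\gamma/(16\sqrt\tau)$. The total failure probability is at most $e^R5^De^{-\gamma^2/(256\tau)}\le p/2$ by \eqref{eq:tau}.
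\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:clean}}

Assume also the event of Lemma~\ref{lem:noise}. We may suppose $\chi\le1$, since otherwise \eqref{eq:errors} is trivial. Put
\[
\Delta=\hat\pi-\pi^*,\qquad h_i=F_i(\hat\theta-\theta^*),\qquad E=8\sqrt nK\chi .
\]
Both points are feasible, so the triangle inequality gives $\|\Delta-h\|^2+K^2\lambda\|\hat\theta-\theta^*\|^2\le E^2$. By Lemma~\ref{lem:trim},
\[
\|h_i\|\le\sqrt\tau\,(\|h\|+E)\le\sqrt\tau\,(\|\Delta\|+2E).
\]
It follows that
\[
\|\Delta\|^2=\ip\Delta h+\ip\Delta{\Delta-h}\le\sqrt\tau\,\|\Delta\|_1(\|\Delta\|+2E)+E\|\Delta\| .
\]
If $\|\Delta\|\ge2E$, dividing by $\|\Delta\|$ yields $\|\Delta\|\le2\sqrt\tau\|\Delta\|_1+E$. So in all cases $\|\Delta\|\le2\sqrt\tau\|\Delta\|_1+2E$. Using Lemma~\ref{lem:noise} and $Q\le\|\zeta\|\le\sqrt{2n}$, we obtain
\begin{equation}\label{eq:fluct}
\ip\Delta\zeta\le Q\|h\|+E\|\zeta\|\le Q\big(2\sqrt\tau\|\Delta\|_1+3E\big)+E\sqrt{2n}\le\frac\gamma4\|\Delta\|_1+6E\sqrt n .
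\end{equation}

If $i$ is not missed, then $\|\Delta_i\|_1=2(1-\hat\pi_i(\ty_i))$, and \eqref{eq:plural} gives $\ip{\Delta_i}{q_i}\le-\frac\gamma2\|\Delta_i\|_1$. If $i$ is missed, then $\ip{\Delta_i}{q_i}\le1\le2-\frac\gamma2\|\Delta_i\|_1$. The objective of \eqref{eq:prog} is $\ip\pi{q+\zeta}$. Near-optimality of $\hat\pi$, together with \eqref{eq:missed} and \eqref{eq:fluct}, now implies
\[
-\frac\gamma8\le\ip\Delta{q+\zeta}\le-\frac\gamma4\|\Delta\|_1+4n\chi^2+48nK\chi .
\]
If $i$ is not missed and $\hat y_i\ne\ty_i$, then $\hat\pi_i(\ty_i)\le1/2$ and $\|\Delta_i\|_1\ge1$. So the number of errors is at most
\[
n_0+\|\Delta\|_1\le\frac12+\frac{210\,nK\chi}\gamma .
\]
This number is an integer, so it is at most $420\,nK\chi/\gamma$. Finally, $420K(84/\delta)^k=420k^2(168/\delta^2)^k\le(300/\delta)^{2k}$, which gives \eqref{eq:errors}. \qed

\subsection{Proof of Corollary~\ref{cor:core}}

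Apply Theorem~\ref{thm:clean} with $t=\ty$. The right side of \eqref{eq:errors} equals $1/2$, which proves part 1.

For part 2, let $o_i\in\R^r$ be the rows of $O_1$. Choose $S_0\subseteq S$ so that $(o_i)_{i\in S_0}$ is a basis of the span of $(o_i)_{i\in S}$. A vector of $\Ic$ that agrees with $y$, and hence with $\ty$, on $S_0$ agrees with $\ty$ at every $i$ whose row lies in this span. By part 1, at most $2\epsilon n$ clean examples have rows outside it.

There are at most $(n+1)^r$ subspaces spanned by rows. Suppose that more than $4\epsilon n/(1-\rho)$ rows lie outside a fixed one. The expected number of clean examples among them exceeds $4\epsilon n$. By Chernoff's bound, the number is at most $2\epsilon n$ with probability at most $e^{-\epsilon n/2}$. Since $\sigma\le1/n$ and $D>r$, we have $\Lambda\ge\max\{1,r\log(n+1)\}$. So \eqref{eq:tau} gives $(n+1)^re^{-\epsilon n/2}\le p$, and a union bound completes the proof. \qed

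\subsection{Proof of Theorem~\ref{thm:sq}}

Let $h_j$ be the Hermite polynomials, orthonormal under $N(0,1)$. We use four classical facts.
\begin{enumerate}
\item The set $\mathcal S$ of the $C$ roots of $h_C$ carries a probability vector $\mu>0$ whose moments up to order $2C-1$ are those of $N(0,1)$ (Gauss quadrature).
\item For $0<\kappa<1$, the density of $N(\kappa s,1-\kappa^2)$ relative to $N(0,1)$ is $\sum_j\kappa^jh_j(s)h_j(\cdot)$ (Mehler's formula).
\item For unit vectors $w,w'$ and $x\sim N(0,I)$, we have $\E[h_j(\ip wx)h_l(\ip{w'}x)]=\mathbf 1[j=l]\ip w{w'}^j$.
\item $|h_j(s)|\le2e^{s^2/4}$ for all $j$ and $s$ (Cram\'er's inequality \cite[22.14.17]{as}).
\end{enumerate}
We use $\mathcal S$ as the label set and rescale it below.

\paragraph{The noise matrix.} For $s\in\mathcal S$, let $\psi(s)=(1,s)/(\mu(s)h_C'(s))\in\R^2$ and $\bar\psi(s)=\psi(s)/\|\psi(s)\|$. Let $\psi_0$ be the average of the $C$ vectors $\bar\psi(s)$. For a small constant $\beta>0$,
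\[
H(y\mid s)=\frac1C+\beta\,\ip{\bar\psi(y)-\psi_0}{\psi(s)}
\]
is a probability distribution in $y\in\mathcal S$. No two vectors $\psi(s)$ are parallel, so its unique maximum is at $y=s$. Hence there is $\gamma>0$ such that $H(s\mid s)\ge1/C+\gamma$ and $H(s\mid s)\ge H(y\mid s)+\gamma$ for all $y\ne s$. As $1/C\ge1-\rho$, this is \eqref{eq:plural}.

Comparing leading coefficients in Lagrange interpolation shows that $\sum_{s\in\mathcal S}P(s)/h_C'(s)=0$ when $\deg P\le C-2$. Thus $\sum_s\mu(s)\psi(s)P(s)=0$ when $\deg P\le C-3$. Draw $s\sim\mu$ and $y\sim H(\cdot\mid s)$. It follows that $y$ is uniform, and that $a_j(y)=\E[h_j(s)\mid y]$ vanishes for $1\le j\le C-3$. By fact 4, $|a_j(y)|\le A$ for all $j$, where $A$ depends only on $C$.

\paragraph{The distributions.} Let $\varsigma=e^{-2r^{1/4}}$ and $\kappa=\sqrt{1-\varsigma^2}$. For a unit vector $w$, define $\mathcal D_w$ as follows. Draw $(s,y)$ as above, and set $\ip wx=\kappa s+\varsigma z$ with an independent $z\sim N(0,1)$. Let $x$ be an independent standard Gaussian on $w^\perp$. Let $\mathcal D_w'$ be this distribution conditioned on $|z|\le r$. The two are within $2e^{-r^2/2}$ in total variation.

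Under $\mathcal D_w'$ and for large $r$, the input $x$ determines the true label $s$, and $|\ip wx/\kappa-s|\le e^{-r^{1/4}}$. Dividing the labels and this linear function by $2\max\mathcal S\ge2$ gives property 1.

Choose a set $\mathcal W$ of $\lfloor e^{\sqrt r/5}\rfloor$ unit vectors with pairwise inner products at most $r^{-1/4}$ in absolute value. Random vectors in $\{\pm r^{-1/2}\}^r$ have this property with positive probability, since each pair fails with probability at most $2e^{-\sqrt r/2}$. Our family is $\{\mathcal D_w':w\in\mathcal W\}$.

\paragraph{Queries.} Let $\mathcal D_0$ have $x\sim N(0,I)$ and an independent uniform $y$. Inner products of functions are taken in $L^2(\mathcal D_0)$. By fact 2,
\[
\phi_w:=\frac{d\mathcal D_w}{d\mathcal D_0}-1=\sum_{j\ge C-2}\kappa^ja_j(y)\,h_j(\ip wx).
\]
By fact 3, $\|\phi_w\|^2\le A^2/\varsigma^2$, and $|\ip{\phi_w}{\phi_{w'}}|\le2A^2r^{-(C-2)/4}$ for distinct $w,w'\in\mathcal W$ and large $r$.

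Let $\vartheta=r^{-(C-3)/8}$. Suppose a query $q$ has $\ip q{\phi_w}>\vartheta/2$ for $J$ vectors $w\in\mathcal W$. Summing over them and applying Cauchy--Schwarz gives
\[
J^2\vartheta^2/4\le JA^2/\varsigma^2+2J^2A^2r^{-(C-2)/4}.
\]
For large $r$ the last term is at most $J^2\vartheta^2/8$, so $J\le8A^2/(\varsigma\vartheta)^2\le e^{5r^{1/4}}$. The same holds for $-q$. Hence $\E_{\mathcal D_0}q$ is a valid answer under $\mathcal D_w'$ for all but $2e^{5r^{1/4}}$ vectors $w$.

Fix the random bits of the algorithm, answer its queries according to $\mathcal D_0$, and let $h$ be its output. Add the query $\mathbf 1[h(x)=y]$, whose value under $\mathcal D_0$ is at most $1/C$. There are at most $e^{r^{1/4}}+1$ queries in total, so all the answers are valid for a $1-o(1)$ fraction of $\mathcal W$. For each such $w$, we have $\Pr[h(x)=y]\le1/C+\vartheta$ under $\mathcal D_w'$. On the other hand, a classifier with true-label error at most $\gamma/2$ has
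\[
\Pr[h(x)=y]\ge(1-\gamma/2)(1/C+\gamma)\ge1/C+\gamma/2 .
\]
So $h$ fails for each such $w$ when $r$ is large. Averaging over the random bits, there is a $w$ for which the algorithm succeeds with probability $o(1)$, against the oracle that answers according to $\mathcal D_0$ whenever this is valid. \qed

\end{document}
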